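# The MALA with annealed proposals is fast only on nearly Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis-adjusted Langevin algorithm with annealed proposals (aMALA) multiplies the gradient term of MALA by a factor $\gamma\in[1,2]$. In dimension $N$, this lowers the stationary cost from $N^{1/3}$ to $N^{1/5}$ on some targets, and only improves a constant on others. We ask what a target must look like for annealing to improve the exponent.

The answer involves $J$, the standardized Fisher distance from the target to the Gaussian laws whose covariance is proportional to the preconditioner. On every target with an $L$-Lipschitz score, every $\gamma$ and every step size $\delta\le 1/L$ lead to a cost at least of order $J^{1/3}$. No product structure, convexity or higher derivative is assumed. Under a transport inequality, the acceptance rate decays exponentially in $\delta^3J$.

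For well-conditioned targets, the optimal cost lies between $(1+J)^{1/3}$ and $1+J$ up to constants, and both ends are attained. A cost of $N^{1/5}$ therefore requires $J=\mathcal O(N^{3/5})$, and a dimension-free cost is available if and only if $J$ is bounded.

**MSC2020 subject classifications:** Primary 60J22; secondary 65C05, 60E15.

**Keywords:** Markov chain Monte Carlo, optimal scaling, Fisher information, preconditioning, lower bounds

## 1 Introduction

A Metropolis-Hastings sampler explores a density $\pi\propto e^{-V}$ on $\mathbb R^N$ by drawing candidates and accepting them with a probability that enforces detailed balance. Its cost is governed by the largest step that is still accepted often. For the Metropolis-adjusted Langevin algorithm (MALA) in stationarity, this step has order $N^{-1/3}$ on smooth product targets (Roberts and Rosenthal, 1998) and on changes of measure from a Gaussian law (Pillai et al., 2012). The cost is then said to be $\mathcal O(N^{1/3})$.

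Boisvert-Beaudry and Bédard (2022) introduced the MALA with annealed proposals (aMALA). With a preconditioning matrix $\mathcal C$, its candidates are

$$y\sim\mathcal N\big(x-\gamma\delta\,\mathcal C\nabla V(x),\;2\delta\,\mathcal C\big),\qquad \delta>0,\quad\gamma\in[1,2], \tag{1}$$

and $\gamma=1$ gives MALA. Bédard (2024) reports two stationary regimes. On changes of measure from $\mathcal N(0,\mathcal C)$, the choice $\gamma=1+\delta/2$ lowers the cost to $\mathcal O(N^{1/5})$. On a product of beta-logistic densities, the cost remains $\mathcal O(N^{1/3})$. That paper also suggests that an inexact preconditioner should give an intermediate cost.

These results start from a model and compute its cost. We study the reverse question: *if some tuning of aMALA is fast, what does this say about the target?* Dependence between coordinates could conceivably produce the same cancellations as normality, giving fast targets that are far from Gaussian. We show that it cannot. Let $\Sigma$ be the covariance of $\pi$, let $\mathcal F=\mathbb E_\pi[\nabla V\nabla V^\top]$, and set

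$$J=\frac1N\operatorname{tr}(\mathcal C^{-1}\Sigma)\operatorname{tr}(\mathcal C\mathcal F)-N. \tag{2}$$

This number is nonnegative, and vanishes exactly when $\pi$ is Gaussian with covariance proportional to $\mathcal C$. For well-conditioned targets we prove that

$$(1+J)^{1/3}\;\lesssim\;\text{optimal cost of aMALA}\;\lesssim\;1+J, \tag{3}$$

with constants independent of $N$, and that neither exponent can be improved. The lower bound is the main contribution. A version of it holds for every target with a Lipschitz score and a finite variance.

Sufficient conditions for speed are well documented. For $\gamma>1$, (1) is a reparameterization of the Crank-Nicolson Langevin proposal (Beskos et al., 2008; Cotter et al., 2013). Eberle (2014) bounds its rejection probability, uniformly in $N$, on regular perturbations of a Gaussian law. Titsias et al. (2025) study the same family as Gaussian invariant MALA, and give an approximate scaling analysis in terms of departures from normality. For affine proposals and targets dominated by a Gaussian law, Norton and Fox (2016) express the limiting acceptance rate through the mismatch between that law and the equilibrium of the proposal. Our upper bounds belong to this line of work. In our lower bounds, closeness to a Gaussian law is the conclusion, and no form is prescribed for the target.

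The sharp lower bounds for MALA of Chewi et al. (2021), Lee et al. (2021) and Wu et al. (2022) are obtained on specially constructed product targets. Brown and Jones (2022) treat general targets through the acceptance probability at a given state. The bounds below apply to each target separately and concern averages under $\pi$, so they do not come from rare states where the chain sticks.

The framework is set out in §2 and the main results in §3. Sharpness is established on examples in §4, and §5 treats an estimated preconditioner. A discussion follows in §6. Proofs are in Appendices A to D.

## 2 Framework

### 2.1 Notation

The change of variables $x\mapsto\mathcal C^{-1/2}x$ reduces (1) to the case $\mathcal C=I_N$. **All definitions and assumptions below refer to these coordinates.**

We write $|\cdot|$ for the Euclidean norm, $H(\cdot\mid\cdot)$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. For a vector-valued function $F$, we let $\operatorname{Var}_\pi F=\mathbb E_\pi|F-\mathbb E_\pi F|^2$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$.

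### 2.2 Algorithm

Let $m(x)=x-\gamma\delta\nabla V(x)$ and $Q(x,\cdot)=\mathcal N(m(x),2\delta I_N)$, with density $q(x,\cdot)$. Put $M(x,y)=\pi(x)q(x,y)$ and $M^\top(x,y)=M(y,x)$. A candidate is accepted with probability $1\wedge (M^\top/M)$, so the stationary acceptance rate is

$$\bar\alpha=\bar\alpha(\delta,\gamma)=\iint M\wedge M^\top=1-\|M-M^\top\|_{\rm TV}.$$

To each tuning we attach a precision $p$ and a residual score $u$:

$$p=\frac{2(\gamma-1)}{\gamma^2\delta},\qquad u(x)=\nabla V(x)-px .$$

With $a=2/\gamma-1\in[0,1]$, we have

$$m(x)=ax-\gamma\delta\,u(x),\qquad 2\delta p=1-a^2. \tag{4}$$

If $u$ is constant, the proposal is an autoregression that is reversible for $\pi$. Choosing $(\delta,\gamma)$ thus amounts to guessing that the target is Gaussian with precision $pI_N$. The guess made by MALA is $p=0$.

### 2.3 Assumptions

The first assumption is in force throughout. The second is used only where stated.

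1. **Lipschitz score:** $V$ is continuously differentiable, $\nabla V$ is $L$-Lipschitz, and $\mathbb E_\pi|x|^2<\infty$.
2. **Transport inequality:** $W_2^2(\mu,\pi)\le2\rho\,H(\mu\mid\pi)$ for every probability measure $\mu$.

Assumption 2 holds when $V$ is $\rho^{-1}$-strongly convex, and more generally under a logarithmic Sobolev inequality. It implies the Poincaré inequality $\operatorname{Var}_\pi f\le\rho\,\mathbb E_\pi|\nabla f|^2$ (Otto and Villani, 2000). We set

$$K=1+2\delta L,\qquad\kappa=L\rho .$$

Note that $K\le3$ in the usual range $\delta\le1/L$. A family of targets is *well-conditioned* if $\kappa$ is bounded on it.

Integrating the exponential of $-V(x)+t\,\partial_iV(x)\le -V(x-te_i)+Lt^2/2$ gives

$$\mathbb E_\pi e^{t\,\partial_iV}\le e^{Lt^2/2},\qquad t\in\mathbb R. \tag{5}$$

In particular, $\mathbb E_\pi\partial_iV=0$ and $\mathbb E_\pi(\partial_iV)^2\le L$.

### 2.4 Distance from normality

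Let $\bar x$ be the mean of $\pi$ and $\sigma^2=\mathbb E_\pi|x-\bar x|^2/N$. Integration by parts gives $\mathbb E_\pi\langle x-\bar x,\nabla V\rangle=N$, so (2) becomes

$$J=\sigma^2\,\mathbb E_\pi|\nabla V|^2-N=\sigma^2\,\mathbb E_\pi\Big|\nabla V-\frac{x-\bar x}{\sigma^2}\Big|^2\;\ge\;2H\big(\pi\mid\mathcal N(\bar x,\sigma^2I_N)\big). \tag{6}$$

The last step is the Gaussian logarithmic Sobolev inequality. For $N=1$, $J$ is the standardized Fisher information of Barron (1986). Since $J\ge0$, we have $\sigma^2\ge1/L$. Under Assumption 2 we also have $\sigma^2\le\rho$.

The error made by a given tuning is measured by

$$D:=\sigma^2\operatorname{Var}_\pi u=J+N(1-p\sigma^2)^2. \tag{7}$$

The first term depends only on the target and the preconditioner. For $\delta\le\sigma^2/2$, the second vanishes at

$$\hat\gamma(\delta)=\frac{2}{1+\sqrt{1-2\delta/\sigma^2}}=1+\frac{\delta}{2\sigma^2}+\frac{\delta^2}{2\sigma^4}+\cdots. \tag{8}$$

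## 3 Cost of aMALA and distance from normality

### 3.1 The acceptance rate

**Theorem 1.** *Under Assumptions 1 and 2, for all $N\ge1$, $\delta>0$ and $\gamma\in[1,2]$,*

$$\bar\alpha\le\exp\left\{-\frac{c}{K^4}\Big(\frac\delta\rho\Big)^3\Big[J+N(1-p\sigma^2)^2\Big]\right\}.$$

*Proof.* See Appendices A to C. □

Consider a well-conditioned family, scaled so that $\sigma^2=1$, and a step size $\delta=N^{-\zeta}$ with $\zeta\ge0$. If the acceptance rate stays away from zero, then $J=\mathcal O(N^{3\zeta})$. By (6), any improvement on the exponent $1/3$ forces the relative entropy per coordinate, with respect to a Gaussian law, to vanish at a polynomial rate.

The idea of the proof is that an accepted move looks like a Gaussian step both forwards and backwards in time. Comparing the two descriptions shows that $u$ has almost no drift along the chain. A function with almost no drift under a reversible chain must be nearly constant, unless the chain is slow. The main difficulty is that $u$ may oscillate on scales much smaller than a step. Lemma 3 controls these oscillations without differentiating $u$.

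Settling for a low acceptance rate does not avoid the bound.

**Corollary 1.** *Under Assumptions 1 and 2, let $\delta\le1/L$. There is an initial law $\mu_0\le2\pi$ from which aMALA needs at least $cD^{1/3}/\kappa$ iterations to come within $1/10$ of $\pi$ in total variation.*

### 3.2 Arbitrary targets

Assumption 2 can be dropped if cost is measured by expected squared jumping distances. For consecutive states $x_0,x_1$ of the stationary chain, let

$$T(F)=\frac{\operatorname{Var}_\pi F}{\mathbb E|F(x_1)-F(x_0)|^2},\qquad T=\max\{T(\mathrm{id}),\,T(u)\},$$

with $T(F)=0$ for constant $F$. Thus $T$ counts the iterations needed for the squared jumps of the position, and of the residual score, to add up to their variances. The spectral gap of the chain is at most $1/(2T)$.

**Theorem 2.** *Under Assumption 1 alone, for all $N\ge1$, $\delta>0$ and $\gamma\in[1,2]$,*

$$T\ge\frac cK\max\left\{\frac{\sigma^2}{\delta},\;\Big[J+N(1-p\sigma^2)^2\Big]^{1/3}\right\}.$$

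*Proof.* See Appendix C. □

For MALA we have $p=0$, so the bracket is at least $N$ on every target. For aMALA, (6) shows that $J$ is at least twice the relative entropy from $\pi$ to the set of all Gaussian laws, a quantity that does not depend on $\mathcal C$. For $N$ copies of a fixed non-Gaussian density, such as the beta-logistic, this entropy is proportional to $N$. No preconditioner and no value of $\gamma$ can then improve on $N^{1/3}$ with $\delta\le1/L$.

Samplers on function spaces are usually studied on targets that have a density with respect to a Gaussian measure. For aMALA, this hypothesis is necessary for a dimension-free spectral gap.

**Corollary 2.** *Let $\mathcal C$ be a positive definite trace class operator on a separable Hilbert space $\mathcal H$, and $\mathcal C_N$ its restriction to the span of its first $N$ eigenvectors. Let $\pi^N$ be targets on these spans that converge weakly to $\pi$ and satisfy Assumption 1, in preconditioned coordinates, with a common $L$. Suppose that aMALA with preconditioner $\mathcal C_N$, bounded step sizes $\delta_N$ and some $\gamma_N\in[1,2]$ has spectral gaps bounded away from zero. Then*

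$$H\big(\pi\mid\mathcal N(b,\sigma^2\mathcal C)\big)<\infty\quad\text{for some }b\in\mathcal H\text{ and }\sigma>0.$$

### 3.3 A converse, and tuning

In the optimal scaling literature, cost is the inverse of the largest usable step size. Accordingly, we define

$$\Gamma=\inf\big\{\sigma^2/\delta:\ \bar\alpha(\delta,\gamma)\ge1/2\text{ for some }\gamma\in[1,2]\big\}.$$

**Theorem 3.** *Under Assumption 1, $\bar\alpha\ge1-2\sqrt{2\delta D/\sigma^2}$. If Assumption 2 also holds, then*

$$c\,\kappa^{-7/3}(1+J)^{1/3}\le\Gamma\le\max\{2,\,32J\}.$$

*In particular, $\Gamma$ is bounded on a well-conditioned family if and only if $J$ is bounded.*

*Proof.* See Appendix C. □

This is the precise form of (3). The upper bound uses the tuning (8), whose first-order truncation at $\sigma^2=1$ is the rule $\gamma=1+\delta/2$ of Bédard (2024).

These results suggest choosing $\mathcal C$ to minimize (2). Seyboldt et al. (2026) precondition Hamiltonian Monte Carlo by minimizing the Fisher divergence from the transformed target to a standard normal law. Once optimized over location and scale, that divergence equals $2\sqrt{N(N+J)}-2N$. Theorems 1 and 2 show that keeping it small is necessary for aMALA to be fast.

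## 4 Examples

### 4.1 Normal and nearly normal targets

**Proposition 1.** *Let $V(x)=\sum_i\{x_i^2/2+\psi_i(x_i)\}$, where $\psi_i\in C^3$ and $|\psi_i''|,|\psi_i'''|\le\varepsilon_i\le1/2$. For $\delta\le1$ and $\gamma\in[1,2]$,*

$$1-\bar\alpha\le C\delta^{3/2}\Big\{\sum_i\varepsilon_i^2+N(1-p)^2\Big\}^{1/2}.$$

Take a normal target with precision eigenvalues $\omega_i\in[1/2,3/2]$ and $\sigma^2=1$. Then $J=\sum_i(\omega_i-1)^2/\omega_i$. Proposition 1 with $\varepsilon_i=|\omega_i-1|$, together with Theorems 1 and 3, gives for $\delta\le1$

$$1-C\sqrt{\delta^3D}\le\bar\alpha\le e^{-c\delta^3D},\qquad\Gamma\asymp(1+J)^{1/3}. \tag{9}$$

The power of $\delta$ and both terms of $D$ in Theorem 1 are therefore sharp.

On the standard normal target, truncating (8) after the term in $\delta^k$ makes $D$ of order $N\delta^{2k}$ for small $\delta$. The critical step size is then $N^{-1/(2k+3)}$. The exponents $1/3$ and $1/5$ are the cases $k=0$ and $k=1$.

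Now take $\psi_i=\varepsilon\psi$, where $\psi$ is fixed, $|\psi''|,|\psi'''|\le1$, and $\psi'$ is not affine. Minimizing (7) over $p\in\mathbb R$ gives

$$J=N\varepsilon^2\sigma^2\min_{b,b'}\mathbb E_\pi\{\psi'(x_1)-bx_1-b'\}^2 .$$

The minimum is positive and continuous in $\varepsilon\in[0,1/2]$. Hence $\Gamma$ has order $(1+N\varepsilon^2)^{1/3}$, with constants depending on $\psi$. The cost $\mathcal O(N^{1/5})$ survives exactly when $\varepsilon=\mathcal O(N^{-1/5})$.

### 4.2 An oscillating target

The other end of (3) is reached by cosine perturbations of the kind used by Chewi et al. (2021).

**Proposition 2.** *Let $V(x)=\sum_i\{x_i^2/2-(\varepsilon^2/2)\cos(x_i/\varepsilon)\}$. If $\varepsilon>0$ is smaller than a universal constant and $N\varepsilon^3\le1$, then $\Gamma\asymp1+J\asymp1+N\varepsilon^2$.*

The targets of §4.1 and §4.2 all satisfy the assumptions with $L=3/2$ and $\rho=2$. The gap in (3) is thus present among targets with $\kappa=3$.

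### 4.3 Changes of measure from a Gaussian law

In preconditioned coordinates, the targets of Bédard (2024) have $V(x)=|x|^2/2+\Psi(x)$, with $\nabla\Psi$ bounded and Lipschitz uniformly in $N$. Identity (7) at $p=1$ reads

$$J+N(1-\sigma^2)^2=\sigma^2\operatorname{Var}_\pi\nabla\Psi .$$

It follows that $\sigma^2=1+\mathcal O(N^{-1/2})$ and $J=\mathcal O(1)$.

The rule $\gamma=1+\delta/2$ gives $p=\gamma^{-2}$, so $D$ has order $N\delta^2$ when $\delta\ge N^{-1/5}$ and $N$ is large. By Theorem 2, $T$ is then at least of order $N^{1/5}$ for every $\delta\le2$. This cost comes entirely from the second term of (7). With the tuning (8) the step size need not decrease with $N$, as is known for Crank-Nicolson proposals.

## 5 Preconditioned aMALA: an estimated covariance

We can now quantify the effect of an inexact preconditioner. Let $\pi=\mathcal N(0,\Sigma)$ and $\mathcal C=n^{-1}\sum_{k=1}^nz_kz_k^\top$, where the $z_k$ are independent draws from $\pi$.

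**Corollary 3.** *If $N\to\infty$ and $n/N\to\infty$, then with probability tending to one,*

$$\Gamma\asymp1+(N^2/n)^{1/3}.$$

A number of draws proportional to $N$ already makes this target well-conditioned. With this estimator, however, a cost of $N^{1/5}$ takes of order $N^{7/5}$ draws, and a bounded cost takes of order $N^2$.

## 6 Discussion

The annealing parameter selects a Gaussian model for the target, and the cost of aMALA is at least the cube root of that model's error $D$. Tuning can remove the part of the error that comes from a wrong variance. The remainder $J$ can be reduced only by changing the preconditioner or the parameterization.

We have not optimized the dependence on $K$ and $\kappa$. The tuning (8) achieves the optimal order in §4.1 and §4.2, but we do not claim that it optimizes constants. The upper bounds concern stationary acceptance rates and say nothing about cold starts. Position-dependent preconditioners fall outside the framework.

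## Appendix A. Auxiliary inequalities

For a random vector $A$, let $\mathcal L(A)$ be its law, $\|A\|=(\mathbb E|A|^2)^{1/2}$ and $\operatorname{sd}(A)=\|A-\mathbb EA\|$. We use four standard facts.

**(F1)** If $-\log\pi'$ is $\beta$-strongly convex, then $\pi'$ has Poincaré constant at most $1/\beta$, and

$$\frac\beta2W_2^2(\mu,\pi')\le H(\mu\mid\pi')\le\frac1{2\beta}\int\Big|\nabla\log\frac{d\mu}{d\pi'}\Big|^2d\mu$$

(Otto and Villani, 2000; Bakry et al., 2014).

**(F2)** If $f$ is $k$-Lipschitz, then $|\mathbb Ef(A)-\mathbb Ef(B)|$ and $|\operatorname{sd}f(A)-\operatorname{sd}f(B)|$ are at most $kW_2(\mathcal L(A),\mathcal L(B))$. This follows from an optimal coupling.

**(F3)** If $\mu$ has mean $\bar\mu$ and $h=H(\mu\mid\mathcal N(b,vI_N))$, then

$$|\bar\mu-b|^2\le2vh,\qquad H(\mu\mid\mathcal N(b',vI_N))\le2h+|b-b'|^2/v .$$

The first bound follows from (F1) and (F2). The second follows from the first, because the two entropies differ by $\langle\bar\mu-b,b-b'\rangle/v+|b-b'|^2/(2v)$.

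**(F4)** If $A_r=A_0+rB$ with $A_0,B$ square integrable, then

$$W_2(\mathcal L(A_0),\mathcal L(A_1))\le\int_0^1\big\|\mathbb E[B\mid A_r]\big\|\,dr .$$

Indeed, these laws solve the continuity equation with velocity $\mathbb E[B\mid A_r=\cdot\,]$, so Theorem 8.3.1 of Ambrosio et al. (2008) applies.

For linear $f$, the next lemma is the contraction used by Chen et al. (2022) for the proximal sampler.

**Lemma 1.** *Let $X$ have Poincaré constant at most $P$, let $f:\mathbb R^N\to\mathbb R^N$ be $k$-Lipschitz, and let $A=f(X)+\xi$, with $\xi\sim\mathcal N(0,I_N)$ independent of $X$. If $e(X)$ is a centred, square integrable vector, then*

$$\big\|\mathbb E[e(X)\mid A]\big\|^2\le\frac{k^2P}{1+k^2P}\,\|e(X)\|^2 .$$

*Proof.* For a bounded real function $g$, let $\bar g(w)=\mathbb Eg(w+\xi)$. Then $\nabla\bar g(w)=\mathbb E[\xi\, g(w+\xi)]$, and Bessel's inequality gives $|\nabla\bar g(w)|^2\le\operatorname{Var}g(w+\xi)$. The Poincaré inequality applied to $\bar g\circ f$ yields

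$$\operatorname{Var}\mathbb E[g(A)\mid X]\le k^2P\;\mathbb E\operatorname{Var}(g(A)\mid X).$$

By the variance decomposition, the left side is at most $\frac{k^2P}{1+k^2P}\operatorname{Var}g(A)$. By density, this bounds the squared norm of $\mathbb E[\,\cdot\mid X]$ on centred square integrable functions of $A$. Its adjoint $\mathbb E[\,\cdot\mid A]$ has the same norm, and we apply it to each coordinate of $e$. □

## Appendix B. The residual score along an accepted move

Rescaling $x$ by $(2\delta)^{-1/2}$ leaves $\gamma,\bar\alpha,J,D,K,T,\delta/\rho$ and $\delta/\sigma^2$ unchanged. We may therefore **assume that $2\delta=1$**. With $\theta=\gamma/2\in[1/2,1]$, (4) becomes

$$m(x)=ax-\theta u(x),\qquad p=1-a^2,\qquad\theta(1+a)=1 .$$

Both $m$ and $u$ are $K$-Lipschitz, where now $K=1+L$. Direct substitution gives, for all $x,y$,

$$\theta\{u(y)-u(x)\}=\{x-m(y)\}-\nabla V(x)+a\{y-m(x)\}. \tag{10}$$

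Let $(X,Y)$ have law $\nu=(M\wedge M^\top)/\bar\alpha$, the law of an accepted move. This pair is exchangeable, and its marginal $\mu$ satisfies $\bar\alpha\mu\le\pi$. With $\Lambda=\log(1/\bar\alpha)$,

$$H(\nu\mid M)\le\Lambda,\qquad H(\nu\mid M^\top)\le\Lambda. \tag{11}$$

Both conditionals of $\nu$ are thus nearly normal with constant variance. If they were exactly so, $\nu$ would be Gaussian, as in the classical characterization of Bhattacharyya (1943). The quantitative statement we need is the following.

**Proposition 3.** *Let $d=\|u(Y)-u(X)\|$. For every $b\in\mathbb R^N$,*

$$d^2\le C\big\{K\sqrt\Lambda\,\|u(X)-b\|+\Lambda\big\}.$$

### B.1 Conditioning on a noisy observation

As in stochastic localization (Eldan, 2013), we gain convexity by conditioning on a noisy copy of $X$. Fix $\epsilon=1/32$ and $\tau=K^2/\epsilon^2$. Let $Z=X+\tau^{-1/2}G$, where $G$ is standard normal and independent of $(X,Y)$. Adjoin $Z$ to $M$ and to $M^\top$ by the same rule.

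Under $M$ and given $Z=z$, we have $Y\sim Q(X,\cdot)$, and $X$ has the density

$$\pi_z(x)\propto\exp\{-V(x)-\tau|x-z|^2/2\}.$$

Its potential is $\tau/2$-strongly convex because $\tau\ge2L$. Under $M^\top$ and given $(Y,Z)=(y,z)$, the law of $X$ is

$$R_z(y,\cdot)=\mathcal N\Big(\frac{m(y)+\tau z}{1+\tau},\frac{I_N}{1+\tau}\Big).$$

The symbols $\mathbb E_z$, $\mathcal L_z$, $\|\cdot\|_z$ and $\operatorname{sd}_z$ will refer to $\nu$ conditioned on $Z=z$. Define

$$\lambda(z)=H(\mathcal L_z(X)\mid\pi_z)+\mathbb E_zH\big(\mathcal L_z(Y|X)\mid Q(X,\cdot)\big)+\mathbb E_zH\big(\mathcal L_z(X|Y)\mid R_z(Y,\cdot)\big).$$

The chain rule for entropy and (11) give $\mathbb E\lambda(Z)\le2\Lambda$. We also set

$$s(z)=(\operatorname{Var}_{\pi_z}u)^{1/2},\qquad\tilde s(z)=\operatorname{sd}_zu(X),\qquad d_z=\|u(Y)-u(X)\|_z,$$

so that $\mathbb Ed_Z^2=d^2$.

For almost every $z$, $\lambda(z)$ and the conditional second moments are finite. We fix such a $z$ and write $\lambda,s,\tilde s$ for short. Facts (F1) to (F3) give

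$$W_2(\mathcal L_z(X),\pi_z)\le2\sqrt{\lambda/\tau},\qquad|s-\tilde s|\le\sqrt\lambda,\qquad\big\|\mathbb E_z[Y|X]-m(X)\big\|_z\le\sqrt{2\lambda}. \tag{12}$$

Applying (F1) conditionally on $X$ shows that $W_2(\mathcal L_z(Y),\mathcal L_z(X)Q)\le\sqrt{2\lambda}$. Since $m$ is $K$-Lipschitz, it follows that

$$W_2(\mathcal L_z(Y),\pi_zQ)\le\sqrt{2\lambda}+2\epsilon\sqrt\lambda\le2\sqrt\lambda. \tag{13}$$

### B.2 The drift

**Lemma 2.** $\big|\mathbb E_z[u(Y)-u(X)]\big|\le12\sqrt{\tau\lambda}$.

*Proof.* The function $\nabla V(x)+\tau(x-z)$ has mean zero under $\pi_z$ and is $(3\tau/2)$-Lipschitz. By (12),

$$\big|\mathbb E_z[\nabla V(X)+\tau(X-z)]\big|\le3\sqrt{\tau\lambda}.$$

Applying (F3) to $R_z(Y,\cdot)$ and averaging over $Y$ gives

$$\big|\mathbb E_z[X-m(Y)+\tau(X-z)]\big|\le\sqrt{2(1+\tau)\lambda}\le2\sqrt{\tau\lambda}.$$

Subtracting, we obtain $|\mathbb E_z[X-m(Y)-\nabla V(X)]|\le5\sqrt{\tau\lambda}$. Also, $|\mathbb E_z[Y-m(X)]|\le\sqrt{2\lambda}$ by (12). Insert these two bounds in (10) and use $\theta\ge1/2$. □

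### B.3 Small-scale oscillations

**Lemma 3.** $\max\{s,\tilde s\}\le37\sqrt\lambda+6d_z/\sqrt\tau$.

*Proof. Step 1: given $Z=z$, the law of $Y$ is nearly Gaussian.* Let $\bar u=\mathbb E_{\pi_z}u$ and $e=u-\bar u$. Take independent $X'\sim\pi_z$ and $\xi\sim\mathcal N(0,I_N)$, and put

$$A_r=aX'-\theta\bar u-r\theta e(X')+\xi,\qquad0\le r\le1 .$$

Then $A_1\sim\pi_zQ$. The map $ax-r\theta u(x)=(1-r)ax+rm(x)$ is $K$-Lipschitz, and $\pi_z$ has Poincaré constant at most $2/\tau$. Lemma 1 gives $\|\mathbb E[e(X')|A_r]\|\le\sqrt2\,\epsilon s$. By (F4),

$$W_2(\mathcal L(A_0),\pi_zQ)\le\sqrt2\,\epsilon s .$$

Next, $-\nabla\log\pi_z(x)=(p+\tau)(x-x_*)+e(x)$ with $x_*=(\tau z-\bar u)/(p+\tau)$. By (F1), $\pi_z$ is within $W_2$-distance $s/(p+\tau)\le\epsilon^2s$ of $\mathcal N(x_*,I_N/(p+\tau))$. Hence $\mathcal L(A_0)$ is within $\epsilon^2s$ of a law $\mathcal N(y_*,vI_N)$, where

$$v=1+\frac{a^2}{p+\tau}=\frac{1+\tau}{p+\tau}.$$

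Combining these bounds with (13), we obtain

$$w:=W_2\big(\mathcal L_z(Y),\mathcal N(y_*,vI_N)\big)\le2\sqrt\lambda+2\epsilon s. \tag{14}$$

*Step 2: comparison with a Gaussian pair.* Enlarge the conditional probability space with $Y^*\sim\mathcal N(y_*,vI_N)$ such that $\|Y-Y^*\|_z=w$ and $Y^*$ is independent of $X$ given $Y$. Let $\mathcal G$ be the Gaussian law of a pair $(x,y)$ under which $y\sim\mathcal N(y_*,vI_N)$ and

$$x\mid y\;\sim\;R^*(y,\cdot):=\mathcal N\Big(\frac{ay-\theta\,\mathbb E_zu(Y)+\tau z}{1+\tau},\frac{I_N}{1+\tau}\Big).$$

The means of $R_z(Y,\cdot)$ and $R^*(Y^*,\cdot)$ differ by

$$\frac{a(Y-Y^*)-\theta\{u(Y)-\mathbb E_zu(Y)\}}{1+\tau}.$$

Put $t=\operatorname{sd}_zu(Y)$. Convexity of relative entropy, followed by (F3), gives

$$h:=H\big(\mathcal L_z(X,Y^*)\mid\mathcal G\big)\le\mathbb E_zH\big(\mathcal L_z(X|Y)\mid R^*(Y^*,\cdot)\big)\le2\lambda+\frac{(w+t)^2}{\tau}. \tag{15}$$

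*Step 3: conditioning in the other direction.* Since $1/v+a^2/(1+\tau)=1$, the quadratic part of the log-density of $\mathcal G$ is

$$-\tfrac12|y|^2+a\langle x,y\rangle-\tfrac{1+\tau}2|x|^2 .$$

Under $\mathcal G$, the law of $y$ given $x$ is therefore $\mathcal N(ax+b_*,I_N)$ for a constant vector $b_*$. The chain rule and (F3) give $\|\mathbb E_z[Y^*|X]-aX-b_*\|_z\le\sqrt{2h}$.

We also have $\|\mathbb E_z[Y-Y^*|X]\|_z\le w$ and $m(X)-aX=-\theta u(X)$. Together with the last bound in (12), this yields

$$\theta\tilde s\le\|\theta u(X)+b_*\|_z\le\sqrt{2\lambda}+w+\sqrt{2h}.$$

By (14) and (15), the right side is at most $8\sqrt\lambda+4\epsilon s+\sqrt{2/\tau}\,t$. Now use $\theta\ge1/2$, $s\le\tilde s+\sqrt\lambda$, $t\le\tilde s+d_z$ and $\tau^{-1/2}\le\epsilon$ to get

$$\tfrac12\tilde s\le9\sqrt\lambda+6\epsilon\tilde s+\sqrt{2/\tau}\,d_z .$$

As $6\epsilon<1/4$, it follows that $\tilde s\le36\sqrt\lambda+6d_z/\sqrt\tau$. The bound on $s$ follows from (12). □

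### B.4 Proof of Proposition 3

By exchangeability, $d^2/2=\mathbb E\langle u(X)-b,\,u(X)-u(Y)\rangle$. Split $u(X)-b$ into $\mathbb E[u(X)-b\mid Z]$ and $u(X)-\mathbb E[u(X)\mid Z]$. The Cauchy-Schwarz inequality and Lemmas 2 and 3 give

$$\begin{aligned}\frac{d^2}2&\le\|u(X)-b\|\,\big\|\mathbb E[u(X)-u(Y)\mid Z]\big\|+\|\tilde s(Z)\|\,d\\&\le12\sqrt{2\tau\Lambda}\,\|u(X)-b\|+37\sqrt{2\Lambda}\,d+6\epsilon d^2 .\end{aligned}$$

Since $6\epsilon<1/4$, $\sqrt\tau=32K$ and $37\sqrt{2\Lambda}\,d\le d^2/8+C\Lambda$, the result follows. □

## Appendix C. Proofs of the results of §3

In the proofs of the three theorems we keep the normalization $2\delta=1$, unless stated otherwise. We write $U^2=\operatorname{Var}_\pi u=D/\sigma^2$ and take $b=\mathbb E_\pi u$.

**Proof of Theorem 1.** We have $H(\mu\mid\pi)\le\Lambda$, so $W_2(\mu,\pi)\le\sqrt{2\rho\Lambda}$ and

$$\|u(X)-b\|\le U+K\sqrt{2\rho\Lambda}.$$

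Moreover $K^2\rho\ge1$, because $\rho\ge\sigma^2\ge1/L$. Proposition 3 and Lemma 3 then give

$$\|s(Z)\|^2\le C\big(\Lambda+d^2/K^2\big)\le C\big(\sqrt\Lambda\,U/K+K^2\rho\Lambda\big). \tag{16}$$

We transfer this bound from $\mu$ to $\pi$. Since $\nabla\log(\pi_z/\pi_{z'})=\tau(z-z')$, (F1) gives $W_2(\pi_z,\pi_{z'})\le2|z-z'|$. By (F2), the function $s$ is $2K$-Lipschitz.

Couple $X^\circ\sim\pi$ optimally with $X$, independently of $G$, and let $Z^\circ=X^\circ+\tau^{-1/2}G$. Then $\|s(Z^\circ)\|\le\|s(Z)\|+2K\sqrt{2\rho\Lambda}$. The right side of (16) therefore also bounds $\|s(Z^\circ)\|^2$, with a larger $C$.

The law of $X^\circ$ given $Z^\circ=z$ is $\pi_z$. Lemma 1 with $f(x)=\sqrt\tau\,x$ gives

$$\|s(Z^\circ)\|^2=U^2-\big\|\mathbb E[u(X^\circ)-b\mid Z^\circ]\big\|^2\ge\frac{U^2}{1+\tau\rho}\ge\frac{cU^2}{K^2\rho}.$$

Thus $U^2\le C(K\rho\sqrt\Lambda\,U+K^4\rho^2\Lambda)$, which implies $U^2\le CK^4\rho^2\Lambda$. Finally,

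$$D=\sigma^2U^2\le CK^4\rho^3\Lambda .$$

Undoing the normalization replaces $\rho$ by $\rho/(2\delta)$. □

**Proof of Theorem 2.** By (5),

$$\mathbb E|x_1-x_0|^2\le N+\theta^2\,\mathbb E_\pi|\nabla V|^2\le KN.$$

Hence $\sigma^2\le KT$, which is the first bound.

Next, $\mathbb E|u(x_1)-u(x_0)|^2=\bar\alpha d^2$. We have $\bar\alpha\|u(X)-b\|^2\le U^2$ and $\bar\alpha\Lambda\le1$, so Proposition 3 gives

$$U^2\le T\bar\alpha d^2\le CT(KU+1).$$

Since $T\ge T(\mathrm{id})\ge1/4$, it follows that $U\le CKT$. Therefore $D=\sigma^2U^2\le CK^3T^3$. □

**Proof of Theorem 3.** Translate so that $\bar x=0$, and hence $\mathbb E_\pi u=0$. Draw $X_0\sim\pi$ and $B=\sqrt a\,X_0+\sqrt\theta\,G$. Then draw $X_1$ from the conditional law of $X_0$ given $B$, independently of $X_0$ given $B$. The law $S$ of $(X_0,X_1)$ is symmetric.

Because $p+a/\theta=1/\theta$, the potential of this conditional law has gradient $(x-\sqrt aB)/\theta+u(x)$. By (F1), its entropy relative to $\mathcal N(\sqrt aB,\theta I_N)$ is at most $U^2/2$ on average. Drawing $X_1$ from this normal law instead would give the pair the law

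$$M_0(dx,dy)=\pi(dx)\,\mathcal N(ax,I_N)(dy).$$

Hence $H(S\mid M_0)\le U^2/2$. Also, $H(M\mid M_0)=\theta^2U^2/2\le U^2/2$. Pinsker's inequality gives $\|M-S\|_{\rm TV}\le U$, and the symmetry of $S$ gives $1-\bar\alpha\le2U$. This is the first claim.

In the original units, take $\delta=\sigma^2/\max\{2,32J\}$ and $\gamma=\hat\gamma(\delta)$. Then $D=J$ and $\bar\alpha\ge1/2$, which proves the upper bound on $\Gamma$.

For the lower bound, we first exclude very large steps. In normalized units, let $A$ be the set of points whose first coordinate is within $r$ of its mean. Then $Q(x,A)\le r$ for every $x$, and $\pi(A^c)\le\rho/r^2$. Bounding $M\wedge M^\top$ by $M$ when $y\in A$ and by $M^\top$ otherwise gives $\bar\alpha\le r+\rho/r^2$. The choice $r=\rho^{1/3}$ shows that, in the original units,

$$\bar\alpha\ge1/2\quad\Longrightarrow\quad\delta\le32\rho. \tag{17}$$

For such a tuning $K\le65\kappa$, since $\kappa\ge1$. Theorem 1 and (17) give

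$$\delta^3(1+J)\le C\kappa^4\rho^3\le C\kappa^7\sigma^6,$$

where we used $\rho=\kappa/L\le\kappa\sigma^2$. □

**Proof of Corollary 1.** Let $f$ be the first coordinate minus its median, and let $\mu_0$ be $\pi$ conditioned on $\{f\le0\}$. Suppose that the chain started from $\mu_0$ is within $1/10$ of $\pi$ at time $k$. The stationary chain then satisfies $\mathbb P(f(x_0)\le0<f(x_k))\ge1/5$.

The density of $f$ under $\pi$ is at most $\frac12\mathbb E_\pi|\partial_1V|\le\sqrt L/2$. So with probability at least $1/10$, we have both $f(x_0)\le-1/(5\sqrt L)$ and $f(x_k)>0$. Hence $\mathbb E\{f(x_k)-f(x_0)\}^2\ge c/L$.

On the other hand, reversibility and the inequality $1-r^k\le k(1-r)$ on $[-1,1]$ give

$$\mathbb E\{f(x_k)-f(x_0)\}^2\le k\,\mathbb E\{f(x_1)-f(x_0)\}^2\le Ck\delta\sqrt{\bar\alpha}.$$

The last step uses Cauchy-Schwarz, (5) and $\delta\le1/L$. By Theorem 1,

$$k\ge\frac{c}{L\delta}\,e^{c\delta^3D/\rho^3}\ge\frac{cD^{1/3}}{L\rho}.\qquad\square$$

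**Proof of Corollary 2.** The quantities $K$ and $T$ are bounded in $N$. By Theorem 2, so are $J_N$ and $\sigma_N^2$, and we also have $\sigma_N^2\ge1/L$. Let $b_N\in\mathcal H$ be the mean of $\pi^N$. By (6),

$$H\big(\pi^N\mid\mathcal N(b_N,\sigma_N^2\mathcal C_N)\big)\le J_N/2 .$$

Applying (F1) in preconditioned coordinates yields

$$\mathbb E_{\pi^N}|x-b_N|_{\mathcal H}^2\le2\sigma_N^2\big(\operatorname{tr}\mathcal C+\|\mathcal C\|_{\rm op}J_N\big).$$

Tightness then forces $(b_N)$ to be bounded. The second moments of $\pi^N$ are thus bounded, and $b_N$ converges to the mean $b$ of $\pi$ by uniform integrability. Along a subsequence $\sigma_N\to\sigma>0$, and the Gaussian laws converge weakly to $\mathcal N(b,\sigma^2\mathcal C)$. Joint lower semicontinuity of relative entropy concludes the proof. □

## Appendix D. Proofs of the results of §4 and §5

We work in the original units. For a product target $V=\sum_iv_i(x_i)$, the density $M$ is a product of bivariate densities $M_i$. Put $\beta_i=\iint(M_iM_i^\top)^{1/2}$. The usual comparison of total variation and Hellinger distances gives

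$$1-\Big\{2\sum_i(1-\beta_i)\Big\}^{1/2}\le\bar\alpha\le\prod_i\beta_i. \tag{18}$$

**Proof of Proposition 1.** Let $r_i=\log(M_i^\top/M_i)$. By symmetry,

$$1-\beta_i=\mathbb E_{M_i}\big[(1-e^{r_i/2})^2;\,r_i<0\big]\le\mathbb E_{M_i}r_i^2/4 .$$

Write $\eta=y-x$ and $g=v_i'(x)+v_i'(y)$. Using $\gamma-1=\gamma^2\delta p/2$, we find

$$r_i=\Big\{v_i(x)-v_i(y)+\frac{\eta g}2\Big\}-\frac{\gamma^2\delta}4\,g\,\big\{v_i'(y)-v_i'(x)-p\eta\big\}.$$

The first brace is the error of the trapezoidal rule for $v_i'$. Therefore

$$|r_i|\le\varepsilon_i|\eta|^3/12+\delta\,(\varepsilon_i+|1-p|)\,|g\eta| .$$

By (5) with $L=3/2$, we have $\mathbb E\eta^6\le C\delta^3$ and $\mathbb E(g\eta)^2\le C\delta$. Thus $\mathbb Er_i^2\le C\delta^3\{\varepsilon_i^2+(1-p)^2\}$, and (18) applies. □

**Proof of Proposition 2.** Here $L=3/2$, $\rho=2$ and $2/3\le\sigma^2\le2$. Identity (7) at $p=1$ gives $J\le N\varepsilon^2/2$. By Theorem 3, it remains to prove that $\Gamma\ge cN\varepsilon^2$.

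Suppose that $\bar\alpha\ge1/2$, so that $\delta\le64$ by (17). If $\delta<\varepsilon$, then $\delta\le1/(N\varepsilon^2)$, as required. Otherwise, consider in one coordinate the statistic

$$\phi(x,y)=\{y-m(x)\}\sin(x/\varepsilon)=\{y-(1-\gamma\delta)x\}\sin(x/\varepsilon)+\frac{\gamma\delta\varepsilon}2\sin^2(x/\varepsilon).$$

It has mean zero under $M_1$, and second moment at most $C\delta$ under both $M_1$ and $M_1^\top$.

Under $M_1^\top$, the law of $x$ given $y$ is $\mathcal N(m(y),2\delta)$. The Gaussian characteristic function shows that the first term of $\phi$ has mean at most $C\varepsilon^{-1}e^{-\delta/\varepsilon^2}$ in absolute value. It also gives $\mathbb E\sin^2(x/\varepsilon)\ge(1-e^{-4\delta/\varepsilon^2})/2$. Since $\delta\ge\varepsilon$ and $\varepsilon$ is small, $\mathbb E_{M_1^\top}\phi\ge\delta\varepsilon/8$. By Cauchy-Schwarz,

$$(\delta\varepsilon/8)^2\le4(1-\beta_1)\big(\mathbb E_{M_1}\phi^2+\mathbb E_{M_1^\top}\phi^2\big)\le C\delta(1-\beta_1).$$

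Then (18) gives $1/2\le\exp(-c\delta N\varepsilon^2)$, that is, $\delta\le C/(N\varepsilon^2)$. □

**Proof of Corollary 3.** The eigenvalues $\omega_i$ of the preconditioned precision matrix are those of the Wishart matrix $W=\Sigma^{-1/2}\mathcal C\Sigma^{-1/2}$. As $n/N\to\infty$, $\max_i|\omega_i-1|\to0$ in probability (Davidson and Szarek, 2001). With $\bar\omega$ the average eigenvalue, (2) gives

$$J=\frac1{2N}\sum_{i,j}\frac{(\omega_i-\omega_j)^2}{\omega_i\omega_j}=(1+o_{\mathbb P}(1))\operatorname{tr}(W-\bar\omega I_N)^2 .$$

The trace lies between $\sum_{i\ne j}W_{ij}^2$ and that sum plus $\sum_i(W_{ii}-1)^2$. The latter sum has mean $2N/n$. The former has mean $N(N-1)/n$ and variance $\mathcal O(N^2/n^2+N^3/n^3)$, because terms with disjoint indices are independent and terms sharing one index have covariance $2/n^3$.

Hence $nJ/N^2\to1$ in probability. Both $J$ and $\Gamma$ are invariant under rescaling, so we may take $\sigma^2=1$ and apply (9). □
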